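# Differentially Private Reinforcement Learning with a Few Secret Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private reinforcement learning (RL) algorithms read their users' trajectories through a trusted component, the Privatizer. A local Privatizer keeps no secret from one user to the next, while a central one keeps a collection of matrix-valued counters. We ask how regret in linear mixture MDPs depends on the number $m$ of secret states that the Privatizer can keep, when public memory is free. If privacy must survive one exposure of the secret state, the minimax regret over $K$ episodes is
$$\widetilde\Theta\Big(\min\Big\{K,\ \sqrt K+\sqrt{K/(m\varepsilon)}+1/\varepsilon\Big\}\Big)$$
for every $m\ge2$ and $\varepsilon\le 1$, at fixed dimension and horizon. A single secret bit therefore attains the $\sqrt{K/\varepsilon}$ rate of existing central algorithms, and does so under pure differential privacy. This rate is optimal for one bit even if the bit is never exposed. With $\log_2(1/\varepsilon)$ bits, the cost of privacy becomes additive. The upper bound comes from an optimistic algorithm that learns from one scalar sum at a time. The lower bound comes from a new information inequality for finite-state private mechanisms.

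## 1 Introduction

In personalized services, an RL agent learns from trajectories that record what its users typed, bought or were prescribed. Under *joint differential privacy* (JDP), a trusted party handles these trajectories and ensures that the service given to other users reveals little about any one of them. Under *local differential privacy* (LDP), each trajectory is randomized before it leaves its owner.

Zhou (2022) treats both models through one module, the Privatizer, which turns trajectories into public statistics for an optimistic planner. The local Privatizer forgets each user when her episode ends. The central Privatizer stores partial sums of Gram matrices, on the order of $d^2H\log K$ real numbers in dimension $d$ and horizon $H$. It attains regret $\widetilde O(d^{7/4}H^{5/2}\sqrt{K/\varepsilon})$ under $(\varepsilon,\delta)$-JDP.

The two models are thus the ends of a scale, which measures how much must be kept secret between users. This raises a question: *how many secret bits does private RL need, and what is each bit worth?* Our contributions are as follows.

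- **The trade-off.** We determine the minimax regret of *pan-private* protocols, which stay private when the secret state is exposed once (Theorems 6.2 and 6.3). For fixed $d,H$ and $K\ge1/\varepsilon^2$, it is the following up to logarithmic factors.

| Secret bits $b$ | Minimax regret |
|---|---|
| $b=0$ | $\sqrt K/\varepsilon$ |
| $1\le b\le\log_2(1/\varepsilon)$ | $\sqrt{K/(2^b\varepsilon)}$ |
| $b\ge\log_2(1/\varepsilon)$ | $\sqrt K$ |

- **An algorithm whose secret memory does not grow with the model.** One bit gives regret $\widetilde O(d^{3/2}H^{5/2}\sqrt{K/\varepsilon})$ with $\delta=0$. About $\log_2(1/\varepsilon)$ bits give $\widetilde O(d^{3/2}H^{5/2}\sqrt K+d^3H^4/\varepsilon)$.

- **An information inequality.** A pan-private mechanism with $m$ secret states publishes at most an $8m\varepsilon$ fraction of the Fisher information in a stream of coins, however long and adaptive its public record is (Theorem 5.1). For memory that is never exposed, we show that one bit still yields only an $O(\varepsilon)$ fraction, and that a constant fraction requires $\Omega(\log(1/\varepsilon))$ bits.

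### 1.1 Related Work

Vietri et al. (2020) introduced JDP in tabular RL. For linear mixture MDPs, Zhou (2022) and Luyo et al. (2021) obtain regret of order $\sqrt{K/\varepsilon}$ under approximate JDP. Liao et al. (2021) and Luyo et al. (2021) obtain order $K^{3/4}$ under LDP. These are the best earlier rates we know for this model; see He and Zhou (2026) for a recent account of private RL. In linear contextual bandits, Chen and Rakhlin (2025) obtain $\sqrt K/\varepsilon$ under LDP, and Chen et al. (2025) obtain an additive JDP cost for stochastic contexts. Our estimator borrows the idea of dividing an observation by its confidence width from Chen et al. (2025) and He et al. (2022).

Other intermediate trust models use a shuffler (Chowdhury and Zhou, 2022) or a curator who serves only a few users (Beimel et al., 2020). Pan-privacy is due to Dwork et al. (2010a). Amin et al. (2020) show that pure pan-privacy against two intrusions is equivalent to sequentially interactive LDP, so one intrusion is the case of interest. Dinur et al. (2023) and Epasto et al. (2026) bound the *total* space of private algorithms, whereas we charge only for its secret part.

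Without privacy, learning the bias of a coin with finite memory goes back to Hellman and Cover (1970). Our lower bounds draw on the potential arguments for branching programs of Braverman et al. (2010, 2021). The proof of Theorem 5.1(c) follows the multiscale information accounting of Braverman et al. (2020). Those results do not apply directly, because our mechanisms can write to and read from an unbounded public record.

## 2 Problem Formulation and Preliminaries

### 2.1 Learning Problem and Linear Function Approximations

Consider an episodic MDP with state space $\mathcal S$, finite action set $\mathcal A$, horizon $H$ and fixed initial state $s_1$. At step $h$ the transition kernel is $\mathbb P_h$, and the reward $R_h\in[0,1]$ has mean $r_h(s,a)$. Write $V_h^\pi$ for the value of a policy $\pi$ and $V_h^*$ for the optimal value. If $\pi^k$ is played in episode $k$, the regret is
$$\mathcal R(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).$$
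We use the model and normalization of Zhou (2022).

**Assumption 1 (Linear mixture MDPs).** There are known features $\psi(s,a,s')\in\mathbb R^{d_1}$ and $\varphi(s,a)\in\mathbb R^{d_2}$ with
$$\mathbb P_h(s'|s,a)=\langle\psi(s,a,s'),\theta_{h,p}\rangle,\qquad r_h(s,a)=\langle\varphi(s,a),\theta_{h,r}\rangle,$$
where $\|\theta_{h,p}\|\le\sqrt{d_1}$, $\|\theta_{h,r}\|\le\sqrt{d_2}$ and $\|\varphi\|\le1$. For every $V:\mathcal S\to[0,H]$, the vector $\phi_V(s,a)=\int\psi(s,a,s')V(s')\,ds'$ has norm at most $\sqrt{d_1}H$.

Put $d=d_1+d_2\ge2$, $\theta_h=(\theta_{h,r},\theta_{h,p})$ and $x_V=(\varphi,\phi_V)/H$. Then
$$r_h+\mathbb P_hV=H\langle x_V,\theta_h\rangle,\qquad \|x_V\|\le\sqrt d,\qquad\|\theta_h\|\le\sqrt d.$$
Throughout, $\varepsilon,\alpha\in(0,1]$ and $\iota=\log(8dHK/\alpha)$. The notation $\widetilde O$ hides only powers of $\iota$.

### 2.2 Differential Privacy with a Finite-State Privatizer

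A user is a depth-$H$ tree that specifies her responses to every action sequence. Privacy must hold for all fixed sequences of users. Regret is measured on independent users who follow the MDP.

**Definition 2.1 ($m$-state protocol).** The Privatizer starts in a random secret state $W_0\in[m]$. In episode $k$:

1. The agent, who sees only the public record, publishes a policy $\pi^k$ and any instructions for the Privatizer.
2. User $k$ runs $\pi^k$.
3. The Privatizer reads the public record, $W_{k-1}$ and her trajectory. Using fresh randomness, it publishes a possibly empty message, stores $W_k\in[m]$, and erases everything else.

Let $Y_k$ be everything published in episode $k$, and let $Y=(Y_1,\dots,Y_K)$.

Working space within an episode is unrestricted, as it is for a local randomizer.

**Definition 2.2 (Privacy and pan-privacy).** A view $O$ is $(\varepsilon,\delta)$-DP if $\Pr_U[O\in E]\le e^\varepsilon\Pr_{U'}[O\in E]+\delta$ for all events $E$ and all user sequences $U,U'$ that differ in one user. A protocol is *$(\varepsilon,\delta)$-private* if $Y$ is $(\varepsilon,\delta)$-DP. It is *$(\varepsilon,\delta)$-pan-private* if $(Y,W_j)$ is $(\varepsilon,\delta)$-DP for every $j\in\{0,\dots,K\}$. We omit $\delta$ when it is zero.

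Pan-privacy implies privacy. Privacy implies JDP, because the actions of the other users can be generated from $Y$ and their own data. This is the billboard lemma of Hsu et al. (2016). The case $m=1$ is the local model.

## 3 Confidence Bounds with Scalar Queries

A Privatizer with a few bits cannot accumulate a Gram matrix, so we ask it for one number at a time. A *query* is a function $f$ from trajectories to $[-1,1]$. The call $\mathrm{Sum}(\pi,f,n)$ plays $\pi$ with the next $n$ users and publishes an estimate of $n\mathbb E_\pi f$.

**Assumption 2 (Regularity).** Given the public past, the law of the answer depends only on $(\pi,f,n)$. There are $\sigma\ge1$, $\bar n\ge1$ and $\gamma\ge0$ such that the following holds. If $n\le\bar n$ and $n|\mathbb E_\pi f|\le6\sigma$, this law is within total variation $\gamma$ of a law that has mean $n\mathbb E_\pi f$ and is supported within distance $\sigma$ of its mean.

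In the *ideal run*, answers are drawn from the latter law whenever the two conditions hold. The real and ideal runs can be coupled to agree during the first $K$ episodes with probability at least $1-K\gamma$.

For each step $h$, the agent keeps a public invertible matrix $A_h$, not necessarily symmetric, and a public vector $u_h$. Initially $A_h=I/(2\sqrt d)$ and $u_h=0$. Define $\hat\theta_h=A_h^{-1}u_h$ and $e_h=A_h\theta_h-u_h$, so that
$$\langle x,\theta_h-\hat\theta_h\rangle=\langle A_h^{-\top}x,e_h\rangle. \tag{1}$$
Hence $\|A_h^{-\top}x\|$ is a valid confidence width as long as $\|e_h\|\le1$.

Learning proceeds in rounds. A round fixes a policy $\pi$, functions $V_{h+1}:\mathcal S\to[0,H-1]$ and a batch size $n$. Along a trajectory, put
$$x_h=x_{V_{h+1}}(s_h,a_h),\quad y_h=\frac{R_h+V_{h+1}(s_{h+1})}H,\quad v_h=A_h^{-\top}x_h,\quad w_h=\min\{1,\|v_h\|\}.$$
For each $h$, the agent draws fresh public vectors $g,g'$, independently and uniformly from the centered sphere in $\mathbb R^d$ whose radius makes $\mathbb E|g_1|=1$. It then asks the queries
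$$f_{h,1}=w_h\,\mathrm{sgn}\langle g,v_h\rangle\,\mathrm{sgn}\langle g',v_h\rangle,\qquad f_{h,2}=\mathrm{sgn}\langle g,v_h\rangle\;\mathrm{clip}_{[-1,1]}\frac{y_h-\langle x_h,\hat\theta_h\rangle}{2\max\{1,\|v_h\|\}}.$$
Let $Z_i$ be the answer to $\mathrm{Sum}(\pi,f_{h,i},n)$, clipped to $[-7\sigma,7\sigma]$. The update is
$$A_h\leftarrow(I+\eta Z_1gg'^\top)A_h,\qquad u_h\leftarrow(I+\eta Z_1gg'^\top)u_h+2\eta Z_2g. \tag{2}$$
On average, the first query expands $A_h$ in the directions that $\pi$ visits. The second cancels the drift that this expansion would cause in $e_h$. Write $\bar w_{t,h}=\mathbb E_\pi w_h$ in round $t$.

**Lemma 3.1 (Concentration under scalar queries).** Let Assumptions 1 and 2 hold. Let $N\ge d\iota$ and $\eta=1/(140\sigma\sqrt{dN\iota})$. Then (2) always preserves invertibility. Suppose that in each round $t\le N$ of the ideal run, the batch size $n_t\le\min\{\bar n,K\}$ is chosen before the directions and satisfies $n_t\bar w_{t,h}\le6\sigma$ for all $h$. Then with probability at least $1-\alpha/2$, for all $h$, we have $\|e_h\|\le1$ throughout these rounds and
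$$\sum_{t=1}^Nn_t\bar w_{t,h}\le\frac{d(\log N+2\iota)}\eta.$$

*Proof.* See Appendix A. ∎

## 4 Optimistic Value-based Algorithm with Scalar Queries

Our planner is the optimistic value iteration of UCRL-VTR (Ayoub et al., 2020), with the widths of Section 3. Before measuring, it finds a batch size for which Assumption 2 applies.

Replace $\bar n$ by $\min\{\bar n,K\}$, and let $N$ be the least positive integer with
$$N\ge\frac{2K}{H\bar n},\qquad\sqrt N\ge280Hd^{3/2}\sqrt\iota\,(\log N+2\iota). \tag{3}$$
Take $\eta$ as in Lemma 3.1.

**Algorithm 1: `LinOpt-VI-Sum`.** Repeat the following round until $K$ episodes have been played.

1. *Plan.* Set $V_{H+1}=0$. For $h=H,\dots,1$, with $x=x_{V_{h+1}}(s,a)$, set
$$Q_h(s,a)=\mathrm{clip}_{[0,H-h+1]}\big(H\langle x,\hat\theta_h\rangle+H\|A_h^{-\top}x\|\big),\qquad V_h(s)=\max_aQ_h(s,a).$$
Let $\pi$ be greedy for $Q$.
2. *Calibrate.* Call $\mathrm{Sum}(\pi,\max_hw_h,n)$ for $n=1,2,4,\dots$. Stop at the first $n$ for which the answer exceeds $2\sigma$ or $2n>\bar n$.
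3. *Measure.* With this $n$, perform update (2) for every $h$.

**Theorem 4.1.** Under Assumptions 1 and 2, with probability at least $1-\alpha/2-K\gamma$, Algorithm 1 has regret
$$\mathcal R(K)=O\Big(\sigma d^{3/2}H^{5/2}\iota^{3/2}\sqrt{K/\bar n}+\sigma d^3H^4\iota^3\Big).$$

*Proof sketch.* By optimism, an episode of round $t$ costs at most $2H\sum_h\bar w_{t,h}$, and Lemma 3.1 bounds the total over $N$ rounds. A round whose calibration stops early uses at least $\sigma$ of the width budget in that lemma. So at least half of the rounds are long, and $N$ rounds cover all $K$ episodes. The full proof is in Section 7.1. ∎

**Remark 4.2.** The leading term depends on the Privatizer only through $\sigma^2/\bar n$, its noise variance per user.

## 5 Information Bounds with Finite Secret Memory

We next show what limits this variance. A *coin protocol* is a protocol as in Section 2.2 in which user $k$ is just a sign $X_k\in\{\pm1\}$. For independent signs with mean $\mu$, define
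$$\mathcal V(\mu)=\mathrm{Var}\Big(\mathbb E\Big[\sum\nolimits_{k=1}^KX_k\,\Big|\,Y\Big]\Big).$$
The Fisher information of $Y$ about $\mu$ is $\mathcal V(\mu)/(1-\mu^2)^2$.

**Theorem 5.1.** For every $m$-state coin protocol and $|\mu|\le1/2$, we have $\mathcal V(\mu)\le\rho K$ with $\rho=1$, and also with the following values.

(a) If the protocol is $(\varepsilon,\delta)$-pan-private, $\rho=8m(\varepsilon+\delta)$.

(b) If it is $\varepsilon$-private, $\rho=\varepsilon^2/4$ for $m=1$ and $\rho=5\varepsilon$ for $m=2$.

(c) If it is $\varepsilon$-private, $\rho=8/\lambda+8(1+2\log m)/J$ for any integers $\lambda\ge3$ and $J\ge1$ with $\lambda^J\le\min\{K,1/\varepsilon\}$.

The case $m=1$ is the familiar contraction under LDP (Duchi et al., 2013).

*Proof sketch.* For (a), track the best estimate of the running sum given the record and the secret state. Once the record is fixed, the estimates before and after an episode take at most $2m$ values. Information is gained only when the new sign is correlated with crossing a gap between these values. Each gap contributes at most a constant times that correlation, whatever its length, and pan-privacy makes the correlation $O(\varepsilon+\delta)$.

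For (b), a change of basis makes both states equivalent to fixed input histories, so privacy applies conditionally on the state. For (c), each time scale below $1/\varepsilon$ uses a separate part of the state's entropy. The full proof is in Section 7.2. ∎

## 6 Privacy and Regret Guarantees

### 6.1 Privatizer Design

Put $\gamma=\alpha/(2K)$ and $\ell=\log(20/\gamma)$. Let $f_i$ be the query value of the $i$-th user in a batch, and let $X_i$ be a random sign with mean $f_i$. When a batch ends, the secret state is immediately replaced by a fresh initial state for the next batch.

**No memory ($m=1$).** Use batches of size one. Publish a sign $B$ with mean $\varepsilon f_1/3$, and answer $3B/\varepsilon$.

**One bit ($2\le m<30\ell$).** Let $n_0=\lceil4/\varepsilon\rceil$ and allow $n\le n_0$. The state $W$ starts as a uniform sign. User $i$ overwrites it by $X_i$ with probability $1/(n_0+i)$. At the end, publish a sign $B$ with mean $W/2$, and answer $2(n_0+n)B$.

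**Modular counter ($m\ge30\ell$).** Let $\kappa=\max\{30\ell/m,\varepsilon/3\}$ and $p=\varepsilon/(3\kappa)$, both at most one. Let $\zeta,\zeta'$ be independent integers with $\Pr[\zeta=z]=\Pr[\zeta'=z]\propto e^{-\kappa|z|}$. The state starts at $\zeta$ modulo $m$. User $i$ adds $I_iX_i$, where $I_i$ is a secret Bernoulli($p$) variable. At the end, draw and add $\zeta'$. Publish the representative of the result in $(-m/2,m/2]$, and answer with this number divided by $p$.

The ingredients are classical: reservoir sampling (Vitter, 1985), amplification by subsampling (Kasiviswanathan et al., 2011), and noise at both ends of a pan-private counter (Dwork et al., 2010b). We write `Private-LinOpt-VI-Sum` for Algorithm 1 with these Privatizers.

### 6.2 Privacy Guarantee

**Theorem 6.1.** For every $m\ge1$, `Private-LinOpt-VI-Sum` is an $\varepsilon$-pan-private $m$-state protocol. In particular, it is $(\varepsilon,0)$-JDP.

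*Proof.* Change one user, fix the time of the snapshot, and generate the view in chronological order. Policies, queries and batch boundaries are chosen from the public record, and the state is redrawn between batches. Hence the only conditional law that changes is that of the part of the view belonging to her batch.

If the snapshot falls inside her batch and after her episode, she affects the answer only through the snapshot. It then suffices to compare the laws of the snapshot. Otherwise it suffices to compare the laws of the answer, conditionally on the snapshot if it falls earlier in her batch.

For $m=1$, the likelihood ratio is at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$.

For one bit, induction shows that after $i$ users $\mathbb EW=(f_1+\dots+f_i)/(n_0+i)\in[-1/2,1/2]$. Given any state before her episode, $\mathbb EB\in[-1/2,1/2]$, and her value enters $\mathbb EB$ with coefficient $1/(2(n_0+n))$. In both comparisons, each outcome has probability at least $1/4$, and she changes it by at most $1/n_0\le\varepsilon/4$. The ratio is at most $1+\varepsilon$.

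For the counter, she enters the first comparison only through $\zeta+I_iX_i$, and the second only through $\zeta'+I_iX_i$. Whatever her data,
$$e^{-p\kappa}\le1-p+pe^{-\kappa}\le\frac{\Pr[\zeta+I_iX_i=z]}{\Pr[\zeta=z]}\le1-p+pe^\kappa\le e^{2p\kappa}.$$
The ratio is therefore at most $e^{3p\kappa}=e^\varepsilon$. ∎

### 6.3 Regret Guarantee

**Theorem 6.2.** Let Assumption 1 hold and $m\ge2$. With probability at least $1-\alpha$, `Private-LinOpt-VI-Sum` has regret
$$\mathcal R(K)=\widetilde O\bigg(d^{3/2}H^{5/2}\sqrt{\frac K{\min\{1,m\varepsilon\}}}+\frac{d^3H^4}\varepsilon\bigg).$$
With the same probability, its regret is $\widetilde O(d^{3/2}H^{5/2}\sqrt{K/\varepsilon})$ for $m=2$ and $\widetilde O(d^{3/2}H^{5/2}\sqrt K/\varepsilon)$ for $m=1$.

*Proof.* We verify Assumption 2. The first two designs are bounded and unbiased. They satisfy it with $(\sigma,\bar n)=(4/\varepsilon,1)$ and $(5n_0,n_0)$, respectively. For the second, $\sigma^2/\bar n=O(1/\varepsilon)=O(\ell/(m\varepsilon))$.

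For the counter, take $\sigma=6\ell/\varepsilon$ and $\bar n=4/(p\kappa^2)$, so that
$$\sigma^2/\bar n=\max\{90\ell^3/(m\varepsilon),\ \ell^2\}.$$
Let $T=\zeta+\zeta'+\sum_iI_iX_i$ and $E=T/p-n\mathbb E_\pi f$. Then $E$ has mean zero, and $\varepsilon E/6=\frac\kappa2(T-pn\mathbb E_\pi f)$.

With $z=e^{-\kappa/2}$, summing geometric series gives $\mathbb Ee^{\pm\kappa\zeta/2}=(1+z)^2/(1+z+z^2)\le4/3$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm\frac\kappa2(I_iX_i-p\mathbb E_\pi f)}\le e^{p\kappa^2/4}$. So for $n\le\bar n$,
$$\mathbb Ee^{\varepsilon|E|/6}\le2(4/3)^2e\le10.$$
Since $xe^{-\varepsilon x/6}$ decreases for $x\ge\sigma$,
$$\mathbb E\big[|E|\mathbf 1\{|E|>\sigma\}\big]\le10\sigma e^{-\ell}=\sigma\gamma/2,\qquad\Pr[|E|>\sigma]\le\gamma/2.$$
Suppose that $n|\mathbb E_\pi f|\le6\sigma$ and $|E|\le\sigma$. Then $|T|\le7p\sigma=14\ell/\kappa<m/2$, so the answer equals $n\mathbb E_\pi f+E$.

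The variable $E\mathbf 1\{|E|\le\sigma\}$ has a mean $\beta$ with $|\beta|\le\sigma\gamma/2$. Replacing it by $-\sigma\,\mathrm{sgn}\,\beta$ with independent probability $|\beta|/(\sigma+|\beta|)\le\gamma/2$ makes its mean zero. This gives the law required by Assumption 2.

Now apply Theorem 4.1. For $m\le2$ the additive term can be dropped, because $\mathcal R(K)\le HK$ and $\min\{HK,d^3H^4/\varepsilon\}\le d^{3/2}H^{5/2}\sqrt{K/\varepsilon}$. ∎

**Theorem 6.3.** There is an absolute constant $c>0$ such that the following holds for $d\ge3$ and $H\ge2$. Take any $m$-state RL protocol, and any $\rho$ that Theorem 5.1 assigns to its privacy guarantee. Some MDP satisfying Assumption 1 has
$$\mathbb E\mathcal R(K)\ge cH\min\big\{K,\ d\sqrt{K/\rho}\big\}.$$
If the protocol is $(\varepsilon,\delta)$-private, some such MDP has $\mathbb E\mathcal R(K)\ge cH\min\{K,1/(\varepsilon+\delta)\}$.

The proof is in Section 7.3. Combining the three theorems of this section, with $\alpha=1/K$, gives our main result.

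**Corollary 6.4.** Fix $d\ge3$ and $H\ge2$. For all $K$, $\varepsilon\le1$ and $m\ge2$, the minimax expected regret of $\varepsilon$-pan-private $m$-state protocols is
$$\min\Big\{K,\ \sqrt K+\sqrt{\frac K{m\varepsilon}}+\frac1\varepsilon\Big\}$$
up to factors polylogarithmic in $K$. For $m=2$, the same holds over all $\varepsilon$-private protocols. For $m=1$, the rate is $\min\{K,\sqrt K/\varepsilon\}$.

**Remark 6.5 (Comparison with matrix counters).** Under Assumption 1, the one-bit bound has the same powers of $K$, $H$ and $\varepsilon$ as that of Zhou (2022). It lowers $d^{7/4}$ to $d^{3/2}$ and has $\delta=0$. Under the stronger normalization $\|\phi_V\|\le H$, Zhou's exponent becomes $5/4$, while ours is unchanged. Under either normalization, $m\ge1/\varepsilon$ removes $\varepsilon$ from the leading term.

**Remark 6.6 (Memory that is never exposed).** Suppose an $\varepsilon$-private protocol has expected regret at most $CdH\sqrt K$ on every instance, where $K\ge1/\varepsilon$ and $K>(Cd/c)^2$. Theorem 6.3 forces $\rho\ge(c/C)^2$. Apply Theorem 5.1(c) with a constant $\lambda\ge16C^2/c^2$ and $J=\lfloor\log_\lambda(1/\varepsilon)\rfloor$. This gives $\log m=\Omega_C(\log(1/\varepsilon))$ as $\varepsilon\to0$.

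### 6.4 Discussions

Two gaps remain. First, for memory that is never exposed, our bounds match only when $m\le2$ or $m\gtrsim1/\varepsilon$. We do not know whether $\mathcal V(\mu)=O(m\varepsilon K)$ holds for all $\varepsilon$-private protocols. Second, the leading terms of Theorems 6.2 and 6.3 differ by a factor $d^{1/2}H^{3/2}$, and we have not optimized the additive term in $d$ and $H$. Our lower bounds are information-theoretic and do not cover computational privacy.

## 7 Proofs of Theorems 4.1, 5.1 and 6.3

### 7.1 Proof of Theorem 4.1

Consider the ideal run, continued with fresh users for $N$ rounds. Let $f=\max_hw_h$. Calibration starts with $n\mathbb E_\pi f\le1$. It doubles $n$ only after an answer of at most $2\sigma$, which implies $n\mathbb E_\pi f\le3\sigma$. By induction, every calibration call has $n\mathbb E_\pi f\le6\sigma$ and $n\le\bar n$. So Lemma 3.1 applies. On its event, by (3),
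$$\Gamma:=\sum_{t\le N}n_t\sum_h\bar w_{t,h}\le140\sigma Hd^{3/2}\sqrt{N\iota}\,(\log N+2\iota)\le\frac{\sigma N}2.$$

A round with $2n_t\le\bar n$ stopped on an answer above $2\sigma$, so it contributes more than $\sigma$ to $\Gamma$. Hence at least $N/2$ rounds have $2n_t>\bar n$. Each of them contains more than $H\bar n$ episodes, so the $N$ rounds contain at least $K$ episodes.

We have $r_h+\mathbb P_hV_{h+1}\in[0,H-h+1]$. Together with (1) and $\|e_h\|\le1$, this gives
$$0\le Q_h-r_h-\mathbb P_hV_{h+1}\le2H\min\{1,\|A_h^{-\top}x_{V_{h+1}}\|\}.$$
The left inequality and backward induction give $V_h\ge V_h^*$. Summing the right inequality along a trajectory of $\pi$ gives
$$V_1^*(s_1)-V_1^\pi(s_1)\le V_1(s_1)-V_1^\pi(s_1)\le2H\sum_h\bar w_{t,h}.$$
Round $t$ has at most $2n_t+2Hn_t\le4Hn_t$ episodes, so $\mathcal R(K)\le8H^2\Gamma$.

Finally, (3) gives $N=O(K/(H\bar n)+d^3H^2\iota^3)$ and $\log N=O(\iota)$. This yields the stated bound, whose additive term absorbs the effect of capping $\bar n$ at $K$. The coupling with the real run adds $K\gamma$ to the failure probability. ∎

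### 7.2 Proof of Theorem 5.1

Write $\xi_k=X_k-\mu$ and $S_k=\xi_1+\dots+\xi_k$. Then
$$\mathcal V(\mu)=K(1-\mu^2)-\mathbb E\,\mathrm{Var}(S_K|Y), \tag{4}$$
which gives $\rho=1$.

**Part (a).** Let $F_k=\mathbb E[S_k|Y_{\le k},W_k]$. Then $F_0=0$ and $\mathcal V(\mu)\le\mathbb EF_K^2$. It suffices to bound each increment of $\mathbb EF_k^2$ by $8m(\varepsilon+\delta)$.

Given $(Y_{<k},W_{k-1})$, the sum $S_{k-1}$ is independent of $(X_k,Y_k,W_k)$. Therefore $F_k=\mathbb E[F_{k-1}+\xi_k|Y_{\le k},W_k]$. With $D=F_k-F_{k-1}$, this implies
$$\mathbb E[F_kD]=\mathbb E[F_k\xi_k]=\mathbb E[D\xi_k],$$
where the last step uses that $\xi_k$ is independent of $F_{k-1}$. Hence
$$\mathbb EF_k^2-\mathbb EF_{k-1}^2=\mathbb E[2F_kD-D^2]=\mathbb E[2\xi_kD-D^2]. \tag{5}$$

Condition on $Y_{\le k}$, and write $\mathbb E'$ for the conditional expectation. Each of $F_{k-1}$ and $F_k$ now takes at most $m$ values. List them together as $z_1\le\dots\le z_{2m}$. For $j<2m$, put
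$$\Delta_j=z_{j+1}-z_j,\qquad C_j=\mathbf 1\{F_k>z_j\}-\mathbf 1\{F_{k-1}>z_j\},\qquad c_j=|\mathbb E'[\xi_kC_j]|.$$
Then $D=\sum_j\Delta_jC_j$. All nonzero $C_j$ have the same sign, so $D^2\ge\sum_j\Delta_j^2|C_j|$. Also $\mathbb E'|C_j|\ge c_j/2$, since $|\xi_k|\le2$. It follows that
$$\mathbb E'[2\xi_kD-D^2]\le\sum_j\big(2\Delta_j-\Delta_j^2/2\big)c_j\le2\sum_jc_j. \tag{6}$$

For any $(\varepsilon,\delta)$-DP view $O$, let $P_\pm$ be its law given $X_k=\pm1$. Since $\mathbb E[\xi_k\mathbf 1\{O\in\cdot\}]=\frac{1-\mu^2}2(P_+-P_-)$,
$$\mathbb E\big|\mathbb E[\xi_k|O]\big|\le\mathrm{TV}(P_+,P_-)\le1-e^{-\varepsilon}+\delta\le\varepsilon+\delta.$$
The two indicators in $C_j$ are functions of $(Y_{\le k},W_k)$ and of $(Y_{\le k},W_{k-1})$, respectively. Each of these views is DP, so $\mathbb Ec_j\le2(\varepsilon+\delta)$. Substituting into (5) and (6) proves (a).

**The posterior law.** For (b) and (c), we describe the law of the inputs given $Y=y$. Let $T_k^x(w,w')$ be the density of $(Y_k,W_k)=(y_k,w')$ given $Y_{<k}=y_{<k}$, $W_{k-1}=w$ and $X_k=x$. The density in $y_k$ is taken with respect to the average of its $2m$ conditional laws. Let the row vector $\nu$ be the law of $W_0$, and let $p_\mu(x)=(1+\mu x)/2$. Given $Y=y$, the law of the inputs and states is proportional to
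$$\nu(w_0)\prod_kp_\mu(x_k)T_k^{x_k}(w_{k-1},w_k). \tag{7}$$
In particular, given $(Y,W_j)$, the inputs and states up to time $j$ are independent of those after time $j$.

By pure privacy, for almost every $y$ the likelihood $\nu T_1^{x_1}\cdots T_K^{x_K}\mathbf 1$ is positive and changes by a factor of at most $e^\varepsilon$ when one sign is flipped. So conditioning on $y$ and a prefix of the inputs moves the log-odds of the next sign by at most $\varepsilon$. The mean of a sign is the hyperbolic tangent of half its log-odds. Hence
$$\big|\mathbb E[X_k\mid Y=y,\ X_{<k}=x_{<k}]-\mu\big|\le\varepsilon/2\quad\text{for every }x_{<k}. \tag{8}$$

**Part (b).** For $m=1$, (7) is a product law. Then (4) and (8) give $\mathcal V(\mu)=\sum_k\mathbb E(\mathbb E[\xi_k|Y])^2\le K\varepsilon^2/4$.

Let $m=2$ and fix $y$. Define column vectors by $\beta_K=\mathbf 1$ and $\beta_{k-1}=\sum_xp_\mu(x)T_k^x\beta_k$. The prefix vectors $\nu T_1^{x_1}\cdots T_k^{x_k}$ are finitely many nonzero vectors in $\mathbb R_+^2$. Their cone is therefore generated by two of them, possibly equal. Rescale these two to $\nu_k^0,\nu_k^1$ with $\nu_k^w\beta_k=1$.

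Extending a prefix gives another prefix. So there are $q_k(x,w'|w)\ge0$ with
$$p_\mu(x)\,\nu_{k-1}^wT_k^x=\sum_{w'}q_k(x,w'|w)\,\nu_k^{w'}.$$
Multiplying by $\beta_k$ shows that $q_k(\cdot,\cdot|w)$ is a probability distribution. It also shows that its $x$-marginal is the posterior law of $X_k$ given the prefix that defines $\nu_{k-1}^w$.

Let $U_0=0$ and draw $(X_k,U_k)\sim q_k(\cdot,\cdot|U_{k-1})$. Iterating the display shows that these signs have the posterior law given $y$. By (8), for both values of $w$,
$$|\mathbb E[X_k|U_{k-1}=w]-\mu|\le\varepsilon/2,\qquad\mathrm{Var}(X_k|U_{k-1}=w)\ge1-\mu^2-\varepsilon.$$

Let $\Phi_k(w)$ be the expected value of $\sum_{j>k}X_j$ when this chain is started from $U_k=w$. At each time, label the states so that $G_k=\Phi_k(1)-\Phi_k(0)\ge0$. Put $p_{k,w}=\Pr[U_k=1|U_{k-1}=w]$ and $\tau_k=1-p_{k,1}+p_{k,0}$. One step of the chain gives $G_{k-1}\le\varepsilon+(1-\tau_k)G_k$. Since $G_K=0$ and $G_0\ge0$, summing yields
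$$\sum_k\tau_kG_k\le K\varepsilon.$$
Moreover,
$$|\mathrm{Cov}(X_k,\Phi_k(U_k)\mid U_{k-1}=w)|\le2p_{k,w}(1-p_{k,w})G_k\le2\tau_kG_k.$$
The process $\sum_{j\le k}X_j+\Phi_k(U_k)$ is a martingale, so
$$\mathrm{Var}(S_K|Y=y)=\sum_k\mathbb E\,\mathrm{Var}\big(X_k+\Phi_k(U_k)\mid U_{k-1}\big)\ge K(1-\mu^2-\varepsilon)-4K\varepsilon.$$
Now (4) proves (b).

**Part (c).** Extend time in both directions with independent signs that the protocol ignores. For a set $B$ of times, let $S_B=\sum_{k\in B}\xi_k$. Put
$$\Psi(s,t)=\mathbb E\big(\mathbb E[S_{(s,t]}\mid Y,W_s,W_t]\big)^2.$$
Partition time into blocks of length $L$. By (7), the block sums are independent given $Y$ and the boundary states, and each depends on those states only through its own two endpoints. Conditioning reduces expected variance, so (4) bounds $\mathcal V(\mu)$ by the sum of $\Psi$ over the blocks that meet $[K]$. Averaging over the $L$ offsets gives
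$$\mathcal V(\mu)\le\frac1L\sum_{s=1-L}^{K-1}\Psi(s,s+L). \tag{9}$$

Let $L_j=\lambda^j$. For $1\le j\le J$ and $t=s+L_j$, put $B=(s+L_{j-1},\,t-L_{j-1}]$. The rest of the block has variance at most $2L_{j-1}$. Write $\mathrm I$ for mutual information and $\mathrm{Ent}$ for entropy. Lemma B.2 gives
$$\frac{\Psi(s,t)}{L_j}\le\frac4\lambda+4\,\mathrm I(X_B;Y,W_s)+4\,\mathrm I(X_B;W_t\mid Y,W_s).$$

For fixed $s$, the sets $B$ at different scales are disjoint, so their inputs are independent. The terms $\mathrm I(X_B;Y,W_s)$ therefore sum over $j$ to at most
$$\mathrm I(X_{(s,s+L_J]};Y,W_s)\le L_J\varepsilon+\log m\le1+\log m,$$
where we used group privacy.

For fixed $t$, the Markov property of (7) gives
$$\mathrm I(X_B;W_t\mid Y,W_s)\le\mathrm I(W_{t-L_{j-1}};W_t\mid Y,W_s)=\mathrm{Ent}(W_t\mid Y,W_{t-L_j})-\mathrm{Ent}(W_t\mid Y,W_{t-L_{j-1}}).$$
These nonnegative terms telescope over $j$ to at most $\log m$.

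Sum (9) over $L=L_1,\dots,L_J$. Each of $s$ and $t$ takes at most $2K$ values, so
$$J\,\mathcal V(\mu)\le8K\big(J/\lambda+1+2\log m\big).\qquad∎$$

### 7.3 Proof of Theorem 6.3

We use the usual hypercube construction, as in Zhou, Gu and Szepesvári (2021). Let $q=d-2$ and $\mathcal A=\{\pm1\}^q$, and let $\vartheta\in\mathbb R^q$ satisfy $\|\vartheta\|_1\le1/4$. From $s_1$, action $a$ leads to the absorbing states $s_\pm$ with probabilities $(1\pm\langle a,\vartheta\rangle)/2$. The reward is $\mathbf 1\{s=s_+\}$.

Assumption 1 holds with $d_1=q+1$, $d_2=1$, $\theta_{h,p}=(1,\vartheta)$, $\theta_{h,r}=1$ and $\varphi=\mathbf 1\{s=s_+\}$. The nonzero transition features are
$$\psi(s_1,a,s_\pm)=\tfrac12(1,\pm a),\qquad\psi(s_+,a,s_+)=\psi(s_-,a,s_-)=(1,0).$$
A wrong sign in coordinate $j$ of the first action costs $(H-1)|\vartheta_j|$.

Draw $\vartheta$ uniformly from $\{\pm\Delta\}^q$, where $\Delta=\min\{1/(4q),\,1/(6\sqrt{\rho K})\}$. Fix $j$ and the other coordinates. Build user $k$ from a sign $X_k$ with mean $\mu=2\vartheta_j$ and an independent uniform $\omega_k\in[0,1]$. She answers action $a$ with $s_+$ exactly when
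$$\omega_k\le\frac12\Big(1+\frac{a_jX_k}2+\sum_{i\ne j}a_i\vartheta_i\Big).$$
These users follow the MDP. Treating $\omega_k$ and any randomization of the policy as fresh randomness turns the RL protocol into an $m$-state coin protocol. It keeps its privacy guarantee, because flipping $X_k$ changes only user $k$.

For any test $F(Y)\in[0,1]$ and $|\mu|\le1/2$, Cauchy–Schwarz and Theorem 5.1 give
$$\Big|\frac{\partial}{\partial\mu}\mathbb E_\mu F\Big|=\frac{|\mathrm{Cov}(F,S_K)|}{1-\mu^2}\le\frac23\sqrt{\rho K}.$$
Integrating over $[-2\Delta,2\Delta]$ shows that the two laws of $Y$ are within total variation $1/2$. The policy $\pi^k$ is part of $Y$, so it errs in coordinate $j$ with average probability at least $1/4$. The average regret is at least $(H-1)qK\Delta/4$, which proves the first claim.

For the second claim, take $\vartheta=(\pm1/4,0,\dots,0)$. The policy $\pi^k$ depends on only $k-1$ users. Replacing them one at a time changes its law by at most $(k-1)(\varepsilon+\delta)$ in total variation. As long as this is at most $1/2$, episode $k$ has average regret at least $(H-1)/16$. ∎

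## 8 Conclusion

The size of the Privatizer's secret state interpolates between local and central private RL. For pan-private learning in linear mixture MDPs, the first bit divides the regret by about $\varepsilon^{-1/2}$. After that, regret falls as $2^{-b/2}$ in the number of bits $b$, up to logarithms, until privacy has only an additive cost. Whether memory that is never exposed obeys the same law at intermediate sizes remains open.

## Appendix A: Proof of Lemma 3.1

Writing a standard Gaussian vector as its length times a uniform direction shows that the sphere has radius at most $\sqrt{\pi d/2}$. Put $\hat v=v/\|v\|$, with $\hat v=0$ for $v=0$ and $\mathrm{sgn}\,0=0$. By rotational symmetry,
$$\|g\|^2\le2d,\qquad\mathbb E[gg^\top]\preceq2I,\qquad\mathbb E[g\,\mathrm{sgn}\langle g,v\rangle]=\hat v. \tag{10}$$
The last identity also underlies the vector randomizer of Duchi et al. (2013).

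Let $\tau=7\sigma\eta=1/(20\sqrt{dN\iota})$. Then $|\eta Z_i|\le\tau$ and $d\tau\le1/(20\iota)$. Update (2) multiplies $\det A_h$ by $1+\omega$, where $\omega=\eta Z_1\langle g,g'\rangle$ and $|\omega|\le2d\tau\le1/2$. This proves invertibility.

Fix $h$ and drop it from the notation. Stop all processes and sums below as soon as $\|e\|>1$. Expectations within a round are conditional on the history just before $g,g'$ are drawn.

**Step 1: the error stays small.** Both $y$ and its conditional mean $\langle x,\theta\rangle$ lie in $[0,1]$. By (1) and $\|e\|\le1$, we have $|y-\langle x,\hat\theta\rangle|\le1+\|v\|$, so the clip in $f_2$ is inactive. For fixed $g,g'$, it follows that
$$2\mathbb E_\pi f_2=\mathbb E_\pi\big[w\,\mathrm{sgn}\langle g,v\rangle\,\langle\hat v,e\rangle\big].$$
Both queries therefore have $|\mathbb E_\pi f_i|\le\bar w$. Their ideal answers are unbiased and lie in $[-7\sigma,7\sigma]$. With $M=\mathbb E_\pi[w\hat v\hat v^\top]$, (10) gives
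$$\mathbb E[Z_1gg'^\top]=nM,\qquad\mathbb E[2Z_2g]=nMe. \tag{11}$$

The increment of $e$ is $\eta g(Z_1\langle g',e\rangle-2Z_2)$, which has mean zero by (11). Its norm is at most $\tau\sqrt{2d}(\sqrt{2d}+2)\le4d\tau\le1/(5\iota)$. Its second moment is at most $2d\tau^2(\sqrt2+2)^2\le0.06/(N\iota)$. Initially $\|e\|\le1/2$. Lemma B.1 with $z=1/2$ shows that the process is stopped with probability at most $2e^{-\iota}$.

**Step 2: widths increase the determinant.** By (11), $\mathbb E\omega=\eta n\,\mathrm{tr}M=\eta n\bar w$. By (10), $\mathbb E\omega^2\le4d\tau^2\le1/(2N)$. Since $(1+\omega)^{-1}\le1-\omega+2\omega^2$,
$$\mathbb E(1+\omega)^{-1}\le\exp(-\eta n\bar w+1/N).$$
Write $A^{(t)}$ for the matrix after $t$ rounds. The process
$$\exp\Big(\sum_{s\le t}(\eta n_s\bar w_s-1/N)\Big)\,\frac{\det A^{(0)}}{\det A^{(t)}}$$
is then a nonnegative supermartingale starting at one. By Markov's inequality, with probability at least $1-e^{-\iota}$,
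$$\eta\sum_{t\le N}n_t\bar w_t\le\log\frac{\det A^{(N)}}{\det A^{(0)}}+1+\iota. \tag{12}$$

**Step 3: the determinant is bounded.** Since $v^\top A=x^\top$, the mean increment of $A$ is
$$\eta nMA=\eta n\,\mathbb E_\pi\big[\hat vx^\top/\max\{1,\|v\|\}\big].$$
Its Frobenius norm is at most $\eta n\sqrt d\le K$. The second moment of the increment is at most $4d\tau^2\|A\|_F^2\le\|A\|_F^2/N$. Using $2K\|A\|_F\le\|A\|_F^2/N+NK^2$, we get
$$\mathbb E\|A^{(t)}\|_F^2\le(1+2/N)\|A^{(t-1)}\|_F^2+NK^2.$$
As $\|A^{(0)}\|_F^2=1/4$, the unconditional mean of $\|A^{(N)}\|_F^2$ is at most $10N^2K^2$. Apply Markov's inequality and the bound $\det A\le(\|A\|_F^2/d)^{d/2}$. With probability at least $1-e^{-\iota}$,
$$\log\frac{\det A^{(N)}}{\det A^{(0)}}\le\frac d2\log(40N^2K^2e^\iota)\le d\Big(\log N+\frac32\iota-\frac12\Big),$$
where we used $e^\iota\ge16K$. Since $d\ge2$, the right side of (12) is then at most $d(\log N+2\iota)$.

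A union bound over the three steps and all $h$ gives failure probability at most $4He^{-\iota}\le\alpha/2$. ∎

## Appendix B: Useful Lemmas

**Lemma B.1 (Bernstein form of Theorem 3.4 in Pinelis, 1994).** Let $D_1,\dots,D_N$ be martingale differences in a Euclidean space. Suppose that, almost surely, $\|D_t\|\le a$ for all $t$ and $\sum_t\mathbb E[\|D_t\|^2\mid\text{past}]\le s^2$. Then for $z>0$,
$$\Pr\Big[\max_{t\le N}\|D_1+\dots+D_t\|\ge z\Big]\le2\exp\Big(-\frac{z^2}{2(s^2+az/3)}\Big).$$

**Lemma B.2.** Let $S_B$ be the centered sum of independent signs $(X_k)_{k\in B}$. For every random variable $O$,
$$\mathbb E\big(\mathbb E[S_B|O]\big)^2\le2|B|\,\mathrm I(X_B;O).$$

*Proof.* Hoeffding's lemma gives $\log\mathbb Ee^{zS_B}\le z^2|B|/2$. The variational formula for relative entropy then gives $z\,\mathbb E[S_B|O]-z^2|B|/2\le\mathrm{KL}(P_{X_B|O}\,\|\,P_{X_B})$ for every real $z$. Maximize over $z$ and average over $O$. ∎
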